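\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\title[Recovering the noise from two edges]{Recovering the noise, up to reflection, from the two spectral edges of a 1d random Schrödinger operator}
\author{Claude}
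\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H_n$ be the random Schrödinger operator
$$
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\sigma\frac{\mathfrak a(\ell)}{n^{3/2}}\psi_\ell,\quad 1\le\ell\le n,\qquad \psi_0=\psi_{n+1}=0,
$$
with $\sigma>0$ and i.i.d.\ centered $\mathfrak a(\ell)$ of unit variance. The scaling limits of its spectrum at the edges $\pm2$ are the Dirichlet spectra of $-\frac{d^2}{dx^2}\mp\sigma W'$ on $[0,1]$, where $W$ is the Brownian limit of the partial sums of the potential. We ask whether these limits remember $W$.

Suppose that we observe one edge completely, and the eigenvalues of the other edge with indices in a deterministic set $S$. We prove that if $S$ is infinite, however sparse, then these data almost surely determine $W$ up to reflection of the interval. If $S$ is finite, every reconstruction rule fails almost surely. When the eigenvalues of the second edge carry independent Gaussian errors of standard deviation $\delta_k$, the criterion for reconstruction becomes $\sum_{k\in S}(1+k^2\delta_k^2)^{-1}=\infty$.

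We also prove that the superposition of the two edge processes is maximally rigid: its points above any given level determine all the remaining points.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\sigma>0$ and let $H_n$ act on $\R^n$ by
\begin{equation}\label{eq:Hn}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\sigma\frac{\mathfrak a(\ell)}{n^{3/2}}\psi_\ell,\quad 1\le\ell\le n,\qquad \psi_0=\psi_{n+1}=0.
\end{equation}

\begin{Assumption}\label{ass}
The variables $\mathfrak a(1),\mathfrak a(2),\dots$ are i.i.d., with $\E[\mathfrak a(1)]=0$ and $\E[\mathfrak a(1)^2]=1$.
\end{Assumption}

In the bulk of the spectrum the critical size of the potential is $n^{-1/2}$ \cite{KVV}. Han \cite{Han} found that at the edge it is $n^{-3/2}$. He showed that the largest eigenvalues of \eqref{eq:Hn}, viewed at scale $n^{-2}$, are described by the Dirichlet operator
$$
\mathcal G_\sigma=-\frac{d^2}{dx^2}+\sigma W'\quad\text{on }[0,1],
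$$
where $W$ is a standard Brownian motion. This operator was first constructed in \cite{FN}. In Han's theorem the Brownian motion comes from the potential itself, through the partial sums
$$
W_n(x)=n^{-1/2}\sum_{\ell=1}^n\mathfrak a(\ell)1_{\ell\le(n+1)x},\qquad x\in[0,1].
$$
His moment method averages two consecutive powers of $H_n$, which cancels the contribution of the other edge, at $-2$. That edge is driven by the same Brownian motion with the opposite sign. Thus one spectrum of $H_n$ produces two limiting spectra, those of $\mathcal G_\sigma$ and $\mathcal G_{-\sigma}$. Our question is whether $W$ can be recovered from them, and how many eigenvalues are needed.

Classical inverse spectral theory does not answer this. One Dirichlet spectrum leaves an infinite-dimensional family of potentials \cite{PT}. Borg's theorem \cite{Borg}, extended to distributional potentials in \cite{HM}, recovers the potential from its Dirichlet and Dirichlet--Neumann spectra, and no eigenvalue can be omitted there. Other pairs of spectra, such as Dirichlet and Neumann, do not suffice \cite{Pierce}. In our problem the boundary conditions are fixed and the coupling changes sign. To first order in $\sigma$ the two spectra then carry identical information, and neither sees the part of $W'$ that is odd about $x=\frac12$.

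On the probabilistic side, Gaudreau Lamarre, Ghosal and Liao \cite{GGL} proved that the spectrum of $\mathcal G_\sigma$ is number rigid in the sense of \cite{GP}: the points outside a bounded set determine how many lie inside. They asked for finer information on such conditional configurations. See \cite{DG} for recent work on the underlying covariance estimates. Dong, Jian and Yuan \cite{DJY} expanded the $k$-th eigenvalue of $\mathcal G_\sigma$ to first order in the noise, with an error of order $k^{-1}$. Our reconstruction is based on the term of order $k^{-1}$, averaged over $k$. Averaging one realization over high frequencies is a known method in inverse scattering \cite{LPS}, where it recovers statistical parameters of a random potential. Here it recovers the realization.

\subsection{Reconstruction from the two edges}

For real $V\in L^2([0,1])$, the Dirichlet operator $-\frac{d^2}{dx^2}+V'$ is defined by the form
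\begin{equation}\label{eq:form}
\int_0^1 f'(x)^2\,dx-2\int_0^1V(x)f(x)f'(x)\,dx,\qquad f\in H_0^1([0,1]).
\end{equation}
It is bounded below, and its spectrum is discrete and simple \cite{SS}. Let $\Lambda_1^\pm<\Lambda_2^\pm<\cdots$ be the eigenvalues for $V=\pm\sigma W$, indexed by $\N=\{1,2,\dots\}$. Let $\lambda_1^n\ge\dots\ge\lambda_n^n$ be the eigenvalues of $H_n$, and put
$$
\Lambda_{n,k}^-=n^2(2-\lambda_k^n),\qquad \Lambda_{n,k}^+=n^2(2+\lambda_{n+1-k}^n).
$$
The following is a routine two-edge version of Han's theorem.

\begin{proposition}\label{prop:joint}
Under Assumption \ref{ass}, for each $K$ the triple $\big(W_n,(\Lambda_{n,k}^+)_{k\le K},(\Lambda_{n,k}^-)_{k\le K}\big)$ converges in law to $\big(W,(\Lambda_k^+)_{k\le K},(\Lambda_k^-)_{k\le K}\big)$.
\end{proposition}

The reflected path $W^\dagger(x)=W(1)-W(1-x)$ has the same two spectra as $W$, so the best one can hope for is to find the pair $\{W,W^\dagger\}$. Let $\D$ be a countable family of real random variables. We say that $\D$ \emph{determines} $W$ if there is a Borel map $\Phi$ with values in $C([0,1])$ such that
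$$
\PP\big(\Phi(\D)\in\{W,W^\dagger\}\big)=1.
$$
We say that $\D$ \emph{conceals} $W$ if this probability is $0$ for every Borel $\Phi$. The constant $\sigma$ is regarded as known. Define
\begin{equation}\label{eq:c}
c_j=\int_0^1\cos(\pi jx)\,dW(x),\qquad j\in\Z.
\end{equation}

\begin{theorem}\label{thm:main}
Let $S_+,S_-\subset\N$ be deterministic, and let $\D=\big((\Lambda_k^+)_{k\in S_+},(\Lambda_k^-)_{k\in S_-}\big)$.
\begin{enumerate}
\item If $S_+\cap S_-$ is finite, then $\D$ conceals $W$.
\item If $S_+\cap S_-$ is infinite, then $W(1)$ and all the $|c_j|$ are almost surely Borel functions of $\D$.
\item Suppose that $S_+\cap S_-$ is infinite and that, for some $h\ge1$, the set $S_+\cup S_-$ contains infinitely many pairs $\{k,k+h\}$. Then $\D$ determines $W$.
\end{enumerate}
In particular, when $S_+=\N$, the data determine $W$ if and only if $S_-$ is infinite.
\end{theorem}

Both sets may be very sparse. For example, (3) applies to $S_+=S_-=\{m!,\,m!+1:m\in\N\}$. On the other hand, the even-indexed eigenvalues of one edge together with the odd-indexed eigenvalues of the other conceal $W$.

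Theorem \ref{thm:main} has a consequence for the matrix $H_n$ that does not depend on the law of $\mathfrak a(1)$.

\begin{corollary}\label{cor:matrix}
For every $\eta>0$ there are $K\in\N$ and a continuous map $\Phi:\R^{2K}\to C([0,1])$, depending only on $\eta$ and $\sigma$, with the following property. Under Assumption \ref{ass}, the path $\widehat W_n=\Phi\big((\Lambda_{n,k}^+,\Lambda_{n,k}^-)_{k\le K}\big)$ satisfies
$$
\limsup_{n\to\infty}\PP\Big(\min\big\{\|\widehat W_n-W_n\|_\infty,\|\widehat W_n-W_n^\dagger\|_\infty\big\}\ge\eta\Big)\le\eta.
$$
\end{corollary}

\begin{remark}
Uniqueness does not hold for every $V\in L^2$, as a standard transfer matrix computation shows. Let $p$ be continuous, $\frac13$-periodic and not symmetric about $\frac12$. Add to $p$ a unit point mass, either at $\frac13$ or at $\frac23$. The two resulting potentials are not reflections of each other. If $P$ is the transfer matrix of $sp$ over one period, then at coupling $s$ both have the Dirichlet characteristic function $(P^3)_{12}+sP_{12}(P^2)_{12}$. Hence they are isospectral for every $s$.
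\end{remark}

\subsection{A sharp threshold for measurement errors}

The second edge does not have to be observed exactly.

\begin{theorem}\label{thm:noisy}
Let $S\subset\N$ and $\delta_k\ge0$ be deterministic, and let $\zeta_k$ be i.i.d.\ standard Gaussians independent of $W$. The data
$$
\D=\big((\Lambda_k^+)_{k\in\N},\ (\Lambda_k^-+\delta_k\zeta_k)_{k\in S}\big)
$$
determine $W$ if
\begin{equation}\label{eq:criterion}
\sum_{k\in S}\frac1{1+k^2\delta_k^2}=\infty,
\end{equation}
and conceal $W$ otherwise.
\end{theorem}

For $S=\N$ and $\delta_k=k^{-\theta}$, exact reconstruction is therefore possible precisely when $\theta\ge\frac12$. The roles of the two edges can be exchanged by replacing $W$ with $-W$.

\subsection{Maximal rigidity of the two-edge process}

Let $\Pi^\pm$ be the counting measure of $\{\Lambda_k^\pm:k\in\N\}$. The superposition $\Pi=\Pi^++\Pi^-$ describes the largest singular values of $H_n$.

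\begin{theorem}\label{thm:rigid}
For every $E\in\R$, the process $\Pi$ is almost surely a measurable function of its restriction to $(E,\infty)$. The separate restrictions of $\Pi^+$ and $\Pi^-$ to $(E,\infty)$ together determine $W$.
\end{theorem}

Thus $\Pi$ is maximally rigid in the sense of \cite{GL}. The configuration outside a bounded set fixes the positions of the points inside, whereas the result of \cite{GGL} for one edge fixes their number.

Two questions remain open. We do not know whether the signs of the $c_j$ can be recovered in Theorem \ref{thm:main}(2) when the gaps of $S_+\cup S_-$ tend to infinity. Also, our proof gives no bound on $K$ in Corollary \ref{cor:matrix}.

\section{Proof sketch}

This section is only an outline, and the proofs begin in Section \ref{sec:expansion}. Perturbation theory gives
$$
\Lambda_k^\pm=\pi^2k^2\pm\sigma(c_0-c_{2k})+\frac{\sigma^2}{2\pi^2k}G_k+o(k^{-1}),\qquad G_k\approx-\sum_{m\ne0}\frac{(c_{2k+m}-c_m)^2}{m}.
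$$
Adding the two edges isolates $G_k$. In $G_k$ the coefficients with indices near $2k$ are fresh randomness, while the low coefficients $c_m$ are the same for all $k$. The values $G_k$ therefore behave like samples from a law whose parameters are the $c_m$. Indeed, Lemmas \ref{lem:average} and \ref{lem:poles} show that along any deterministic sequence $k_1<k_2<\cdots$, in probability,
$$
\frac1N\sum_{r=1}^Ne^{itG_{k_r}}\longrightarrow\Big(\frac{\pi t}{\sinh\pi t}\Big)^{1/2}\exp\Big(-2t^2\sum_{j\ge1}\frac{c_j^2}{j^2+t^2}\Big).
$$
This is a relative of Lévy's stochastic area formula. The pole of the exponent at $t=ij$ reveals $c_j^2$.

Next comes a bootstrap. A single eigenvalue gives $c_{2k}$ approximately. Since $|c_{2k}|$ is now known, it gives $c_{2k}$ exactly with high probability, and hence it gives $G_k$ too. The joint law of $G_k$ and $G_{k+h}$ then reveals the products $c_jc_{j+2h}$. This leaves finitely many choices of signs, and the cubic term of the perturbation series rules out all the wrong ones except the reflection.

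If only one eigenvalue is observed at each large index, the second order terms can instead be absorbed into a nonsingular change of the Gaussian variables $c_{2k}$. This leads to the negative results.

\section{Second order expansion at the two edges}\label{sec:expansion}

\subsection{A deterministic expansion}

Put $\kappa=\frac1{20}$. Let $\X$ be the separable Banach space of real sequences $c=(c_m)_{m\ge0}$ with $(1+m)^{-\kappa}c_m\to0$, normed by $\|c\|=\sup_m(1+m)^{-\kappa}|c_m|$. We always set $c_{-m}=c_m$. The map
$$
c\mapsto V_c(x)=c_0x+2\sum_{m\ge1}c_m\frac{\sin\pi mx}{\pi m}
$$
is bounded from $\X$ to $L^2([0,1])$. Let $\Lambda_k(c)$ be the $k$-th eigenvalue of the form \eqref{eq:form} with $V=V_c$. The eigenvalues are simple, and $|\int Vff'|\le\|V\|_2\|f\|_2^{1/2}\|f'\|_2^{3/2}$. Analytic perturbation theory for forms \cite[Chapter VII]{Kato} therefore shows that each $\Lambda_k$ is real analytic on $\X$.

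The coefficients \eqref{eq:c} with $j\ge0$ are independent centered Gaussians, of variance $1$ for $j=0$ and $\frac12$ otherwise. Their law $\mu$ is carried by $\X$. Almost surely $V_c=W$, so that $\Lambda_k^\pm=\Lambda_k(\pm\sigma c)$. The path $W^\dagger$ has coefficients $c_j^\dagger=(-1)^jc_j$. Since $W$ and $c$ are almost surely Borel functions of each other, recovering $\{W,W^\dagger\}$ is the same as recovering $\{c,c^\dagger\}$.

In the basis $e_j=\sqrt2\sin\pi jx$, the form has matrix $\pi^2j^21_{i=j}+Q_{ij}$, where
$$
Q_{ij}=c_{i-j}-c_{i+j}.
$$
Define
\begin{equation}\label{eq:G}
G_k(c)=\sum_{j\ge1,\ j\ne k}\frac{2k}{k^2-j^2}\,Q_{kj}^2.
\end{equation}

\begin{proposition}\label{prop:expansion}
For every $R>0$ there are $k_0$ and $C$ such that, for $k\ge k_0$, the function $\Lambda_k$ extends holomorphically to the ball $\|c\|<R$ of the complexification of $\X$. On this ball,
$$
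\Big|\Lambda_k(c)-\pi^2k^2-(c_0-c_{2k})-\frac{G_k(c)}{2\pi^2k}\Big|\le Ck^{-3/2},\qquad|G_k(c)|\le Ck^{1/4}.
$$
\end{proposition}

\begin{proof}
We use the usual Schur complement series. Constants may depend on $R$. On the ball, $|Q_{ij}|\le4R(ij)^\kappa$. For $|z|\le k$ and $j\ne k$ put $d_j=\pi^2(k^2-j^2)+z$, so that $|d_j|\ge|k^2-j^2|\ge k$. Splitting the sum at $j=2k$ gives
$$
\sum_{j\ne k}\frac{j^{2\kappa}}{|k^2-j^2|}\le Ck^{2\kappa-1}\log(2k)\le Ck^{3\kappa-1}.
$$
Hence the $r$-th term of
\begin{equation}\label{eq:F}
F_k(c,z)=\sum_{r\ge1}\ \sum_{j_1,\dots,j_r\ne k}\frac{Q_{kj_1}Q_{j_1j_2}\cdots Q_{j_rk}}{d_{j_1}\cdots d_{j_r}}
\end{equation}
converges absolutely and is bounded by $Ck^{2\kappa}(Ck^{3\kappa-1})^r$. The case $r=1$, $z=0$ is the asserted bound on $G_k$. For large $k$, the function $F_k$ is holomorphic and is $O(k^{5\kappa-1})$, and the terms with $r\ge2$ contribute $O(k^{8\kappa-2})$.

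By Rouché's theorem, the equation
\begin{equation}\label{eq:root}
z=Q_{kk}+F_k(c,z)
\end{equation}
has exactly one root $z_k(c)$ in $|z|<k$, counted with multiplicity. This root is holomorphic in $c$ and is $O(k^{2\kappa})$. At $z=z_k$, the term $r=1$ of \eqref{eq:F} differs from $G_k/(2\pi^2k)$ by at most
$$
|z_k|\sum_{j\ne k}\frac{|Q_{kj}|^2}{|k^2-j^2|^2}\le Ck^{7\kappa-2}.
$$
As $8\kappa<\frac12$, it remains to show that $\pi^2k^2+z_k(c)=\Lambda_k(c)$ for real $c$.

Take $z=z_k$. Set $\psi_k=1$ and, for $j\ne k$,
$$
\psi_j=\frac{Q_{jk}}{d_j}+\sum_{r\ge1}\ \sum_{j_1,\dots,j_r\ne k}\frac{Q_{jj_1}\cdots Q_{j_rk}}{d_jd_{j_1}\cdots d_{j_r}}.
$$
The same bounds give $|\psi_j|\le C_kj^{\kappa-2}$, so $\sum_j\psi_je_j\in H_0^1$. We have $d_j\psi_j=\sum_iQ_{ji}\psi_i$ for $j\ne k$, and \eqref{eq:root} says that $z_k=\sum_iQ_{ki}\psi_i$. Thus $\pi^2k^2+z_k(c)$ is an eigenvalue. Along the segment from $0$ to $c$ this eigenvalue varies continuously. All eigenvalues are simple and continuous, so its index stays constant, and the index is $k$ at $c=0$.
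\end{proof}

Unless stated otherwise, $c$ is from now on the random sequence \eqref{eq:c}, and $G_k=G_k(c)$. Proposition \ref{prop:expansion} gives, almost surely and with random constants,
\begin{equation}\label{eq:exp}
\Lambda_k^\pm=\pi^2k^2\pm\sigma(c_0-c_{2k})+\frac{\sigma^2}{2\pi^2k}G_k+O(k^{-3/2}),\qquad G_k=O(k^{1/4}).
\end{equation}
We record three consequences:
\begin{align}
A_k&:=\frac{\Lambda_k^+-\Lambda_k^-}{2\sigma}=c_0-c_{2k}+O(k^{-3/2}),\label{eq:A}\\
B_k&:=\frac{\pi^2k}{\sigma^2}\big(\Lambda_k^++\Lambda_k^--2\pi^2k^2\big)=G_k+O(k^{-1/2}),\label{eq:B}\\
a_k^\pm&:=c_0\mp\sigma^{-1}(\Lambda_k^\pm-\pi^2k^2)=c_{2k}+O(k^{-3/4}).\label{eq:a}
\end{align}

\subsection{Averages of the second order term}

For $k>M\ge1$ define
$$
G_{k,M}=\sum_{0<|j-k|\le M}\frac{Q_{kj}^2}{k-j}=\sum_{0<|m|\le M}\frac{2c_mc_{2k+m}-(c_{2k+m}^2-\frac12)}{m}.
$$
The second equality follows on putting $j=k+m$, because the symmetric sums of $c_m^2/m$ and of $1/m$ vanish.

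\begin{lemma}\label{lem:truncate}
We have $\sup_k\E[G_k^2]<\infty$, and $\E[(G_k-G_{k,M})^2]\le C/M$ for $k>M$.
\end{lemma}

\begin{proof}
Fix $k$. The variables $Q_{kj}$, $j\ne k$, are standard Gaussians. A coefficient $c_m$ with $m\ge1$ can occur in $Q_{kj}$ only for $j=k+m$ or $j=|k-m|$. So each $Q_{kj}$ is independent of all but at most two of the others. For summable $(b_j)$ it follows that
$$
\operatorname{Var}\Big(\sum_{j\ne k}b_jQ_{kj}^2\Big)\le6\sum_{j\ne k}b_j^2.
$$
For $G_k$ we have $|b_j|\le2/|k-j|$. For $G_k-G_{k,M}$ we have $b_j=\frac1{k+j}+\frac{1}{k-j}1_{|k-j|>M}$, so $\sum b_j^2\le C/M$. Finally, $\E[G_{k,M}]=0$ and $\E[G_k]=\sum_{j\ne k}\frac{2k}{k^2-j^2}=-\frac3{2k}$.
\end{proof}

Let $(g_m)_{m\in\Z}$ be i.i.d.\ centered Gaussians of variance $\frac12$, independent of $W$. Write $\E_g$ for expectation over these variables only, and put
$$
\Gamma_h=\sum_{m\ne0}\frac{2c_mg_{m+2h}-(g_{m+2h}^2-\frac12)}{m},\qquad h\ge0.
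$$

\begin{lemma}\label{lem:average}
Let $w_k\in[0,1]$ be deterministic with $\sum_kw_k=\infty$, and write
$$
\langle x_k\rangle_N=\frac{\sum_{k\le N}w_kx_k}{\sum_{k\le N}w_k}.
$$
For $h\ge1$ and $t,t'\in\R$, the following limits hold in $L^1$ as $N\to\infty$:
$$
\langle c_{2k}\rangle_N\to0,\qquad\langle c_{2k+2h}G_k\rangle_N\to\frac{c_{2h}}{2h},\qquad\big\langle e^{i(tG_k+t'G_{k+h})}\big\rangle_N\to\E_g\big[e^{i(t\Gamma_0+t'\Gamma_h)}\big].
$$
\end{lemma}

\begin{proof}
Note that $\frac{c_{2h}}{2h}=\E_g[g_{2h}\Gamma_0]$. Fix $M\ge2h$. The terms with $k\le M$ do not affect the limits. In the other terms replace $G_k,G_{k+h}$ by $G_{k,M},G_{k+h,M}$, and on the right restrict the sums defining $\Gamma_0,\Gamma_h$ to $|m|\le M$. By Lemma \ref{lem:truncate} and the Cauchy--Schwarz inequality, this changes each side by $O(M^{-1/2})$ in $L^1$, uniformly in $N$.

Now condition on $c_1,\dots,c_M$. In each of the three averages, the $k$-th term is a fixed function of the variables $c_{2k+m}$ with $-M\le m\le M+2h$, whose indices exceed $M$. These terms form a stationary sequence with finite range of dependence, and their conditional mean is the truncated right-hand side. Their conditional variance is integrable. The mean square error of the average is therefore at most
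$$
C_M\frac{\sum_{k\le N}w_k^2}{(\sum_{k\le N}w_k)^2}\le\frac{C_M}{\sum_{k\le N}w_k}.
$$
Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Reconstruction of the noise}

\subsection{Moduli and products of the coefficients}

We start with a classical computation for Gaussian quadratic forms.

\begin{lemma}\label{lem:poles}
Fix a real square summable sequence $(\beta_j)$ whose entries are distinct and nonzero. For real square summable $(\alpha_j)$, the law of
$$
X=\sum_j\big(2\alpha_jg_j-\beta_j(g_j^2-\tfrac12)\big)
$$
determines every $\alpha_j^2$.
\end{lemma}

\begin{proof}
Gaussian integration gives
$$
\E[e^{itX}]=e^{-t^2\Psi(t)}\prod_j\frac{e^{it\beta_j/2}}{\sqrt{1+it\beta_j}},\qquad\Psi(t)=\sum_j\frac{\alpha_j^2}{1+it\beta_j}.
$$
For real $t$ the product converges to a nonzero limit that does not depend on $(\alpha_j)$. Taking a continuous logarithm, we see that the law determines $\Psi$ on $\R$. Since $\beta_j\to0$, the function $\Psi$ is meromorphic on $\mathbb C$. Its residue at $i/\beta_j$ is $\alpha_j^2/(i\beta_j)$.
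\end{proof}

All $\sigma$-fields below are completed by null sets, so limits in probability preserve measurability. Given a $\sigma$-field $\F$, we say that $(G_k)$ is \emph{observable along} an infinite set $S$ if there are $\F$-measurable variables $\widehat G_k$ with $\widehat G_k-G_k\to0$ in probability as $k\to\infty$ in $S$.

\begin{proposition}\label{prop:products}
Suppose that $(G_k)$ is observable along a deterministic infinite set $S$.
\begin{enumerate}
\item Every $c_j^2$, $j\ge1$, is $\F$-measurable.
\item If $S$ contains infinitely many pairs $\{k,k+h\}$ for some $h\ge1$, then $c_{r+2hm}\sgn c_r$ is $\F$-measurable for all $r\ge1$ and $m\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\tau_j=1/j$ for $j\ne0$, and $\tau_0=0$.

(1) Use Lemma \ref{lem:average} with $w_k=1_{k\in S}$ and $t'=0$. Since $\E|e^{it\widehat G_k}-e^{itG_k}|\to0$ along $S$, we may replace $G_k$ by $\widehat G_k$ in the average. Thus $\E_g[e^{it\Gamma_0}]$ is $\F$-measurable for every rational $t$. Apply Lemma \ref{lem:poles} with $\alpha_j=\tau_jc_j$ and $\beta_j=\tau_j$, $j\ne0$. It shows that these values determine each $c_j^2$, and Lemma \ref{lem:factor} gives measurability.

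(2) Take $w_k=1_{\{k,k+h\}\subset S}$ and $t'=\sqrt2\,t$. As before, $\E_g[e^{it(\Gamma_0+\sqrt2\Gamma_h)}]$ is $\F$-measurable. For fixed $c$, the variable $\Gamma_0+\sqrt2\,\Gamma_h$ has the form in Lemma \ref{lem:poles}, with
$$
\alpha_j=\tau_jc_j+\sqrt2\,\tau_{j-2h}c_{j-2h},\qquad\beta_j=\tau_j+\sqrt2\,\tau_{j-2h},\qquad j\in\Z.
$$
The $\tau_j$ are distinct rationals, so the $\beta_j$ are distinct and nonzero. Hence each $\alpha_j^2$ is $\F$-measurable. Expanding $\alpha_{j+2h}^2$ and using (1), we obtain $c_jc_{j+2h}$ for all $j\ge1$. Almost surely no $c_j$ vanishes, so the claim follows by induction on $m$.
\end{proof}

\subsection{Removing the remaining signs}

Let $\mathcal S_h$ be the finite group of sign sequences $\chi=(\chi_j)_{j\ge0}$ with $\chi_0=1$ and $\chi_{j+2h}=\chi_j$ for $j\ge1$. It acts on $\X$ by coordinatewise multiplication.

\begin{lemma}\label{lem:signs}
If $\chi\in\mathcal S_h$ is neither $(1)_{j\ge0}$ nor $((-1)^j)_{j\ge0}$, then for every sufficiently large $k$ we have $\Lambda_k(\sigma\chi c)\ne\Lambda_k(\sigma c)$ almost surely.
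\end{lemma}

\begin{proof}
There is $b\ge1$ with $\chi_1\chi_b\chi_{b+1}=-1$, since otherwise $\chi_j=\chi_1^j$ for all $j$. By periodicity we may take $b\ge2$. We show that, for large $k$, the monomial $c_1c_bc_{b+1}$ has a nonzero coefficient in the Taylor series of $\Lambda_k$ at $0$. The analytic function $c\mapsto\Lambda_k(\sigma\chi c)-\Lambda_k(\sigma c)$ is then not identically zero, and Lemma \ref{lem:zero} applies.

Let $c$ be deterministic and supported on $\{1,b,b+1\}$, and let $k>2(b+1)$ be large. Then $Q_{kk}=0$, so \eqref{eq:root} gives $z_k=O(\|c\|^2)$ and $z_k=F_k(c,0)+O(\|c\|^4)$. The cubic part of $\Lambda_k$ is thus
$$
\pi^{-4}\sum_{i,j\ne k}\frac{c_{k-i}\,c_{i-j}\,c_{j-k}}{(k^2-i^2)(k^2-j^2)}.
$$
Here the entries $c_{k+i}$, $c_{i+j}$ and $c_{j+k}$ have dropped out by the condition on $k$. Write $i=k+u$, $j=k-w$, $v=-u-w$ and $x=2k$. Our monomial arises from the twelve triples $(u,v,w)$ that are permutations of $\pm(1,b,-b-1)$. For each of them,
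$$
\frac1{(k^2-i^2)(k^2-j^2)}=\frac1{uvw}\Big(\frac1{x-w}-\frac1{x+u}\Big).
$$
The sum over the twelve triples is
$$
\frac8{b(b+1)}\Big(\frac{b+1}{x^2-(b+1)^2}-\frac b{x^2-b^2}-\frac1{x^2-1}\Big).
$$
This is positive, because the three denominators are positive and the first is the smallest.
\end{proof}

\subsection{Completing the proof of reconstruction}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) and (3)]
Let $\F$ be generated by $\D$. For $k\in S_+\cap S_-$, both $A_k$ and $B_k$ are $\F$-measurable. By \eqref{eq:A} and Lemma \ref{lem:average}, the averages of $A_k$ over this set converge in probability to $c_0=W(1)$. By \eqref{eq:B}, $(G_k)$ is observable along $S_+\cap S_-$. Proposition \ref{prop:products}(1) now proves (2).

We next show that $(G_k)$ is observable along all of $S_+\cup S_-$. For $k\in S_\pm$, the variable $\widetilde c_{2k}=|c_{2k}|\sgn a_k^\pm$ is $\F$-measurable by (2). If $k$ lies in both sets, use the sign $+$. Since $\PP(|c_{2k}|\le k^{-1/2})\to0$, equation \eqref{eq:a} gives $\PP(\widetilde c_{2k}=c_{2k})\to1$. By \eqref{eq:exp}, the $\F$-measurable variables
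$$
\widehat G_k=\frac{2\pi^2k}{\sigma^2}\big(\Lambda_k^\pm-\pi^2k^2\mp\sigma(c_0-\widetilde c_{2k})\big)
$$
satisfy $\widehat G_k-G_k\to0$ in probability, as required.

Assume the hypothesis of (3). Define $c_0'=c_0$ and $c_{r+2hm}'=c_{r+2hm}\sgn c_r$ for $1\le r\le2h$ and $m\ge0$. By Proposition \ref{prop:products}(2), $c'$ is $\F$-measurable, and it lies in the $\mathcal S_h$-orbit of $c$. Order $\mathcal S_h$, and choose the first $\chi$ such that
$$
\Lambda_k(\sigma\chi c')=\Lambda_k^+\quad\text{for all }k\in S_+.
$$
Such a $\chi$ exists and is $\F$-measurable. The set $S_+$ is infinite and $\mathcal S_h$ is finite. By Lemma \ref{lem:signs}, almost surely the only points of the orbit with these eigenvalues are $c$ and $c^\dagger$. Hence $\chi c'\in\{c,c^\dagger\}$.
\end{proof}

\section{Failure of reconstruction for finite overlap}

In this section we prove Theorem \ref{thm:main}(1). Adding the unobserved indices to $S_+$, we may assume that $S_+\cup S_-=\N$. Regard $\D$ as a function on $\X$, and suppose that some rule succeeds with positive probability. On the Borel set where it succeeds, $\D$ is at most two-to-one. Hence there are an open ball $U=\{\|c\|<R\}$ in $\X$ and a compact set $Y\subset U$ such that
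\begin{equation}\label{eq:two}
\mu(Y)>0\quad\text{and}\quad\D\text{ is at most two-to-one on }Y.
\end{equation}

\smallskip
\noindent\textbf{A change of variables.}
Each large $k$ belongs to exactly one of the sets $S_\pm$, and we put $s_k=\pm\sigma$ accordingly. Define
$$
r_k(c)=s_k^{-1}\big(\Lambda_k(s_kc)-\pi^2k^2\big)-(c_0-c_{2k}).
$$
By Proposition \ref{prop:expansion}, for large $k$ this function is holomorphic and bounded by $Ck^{-3/4}$ on the complex ball of radius $2R$. Cauchy's estimate gives $\|Dr_k(c)\|_{\X^*}\le Ck^{-3/4}$ on $U$. Choose $K$ so that these statements hold for $k>K$ and
\begin{equation}\label{eq:small}
\sum_{k>K}\sup_{c\in U}\|Dr_k(c)\|_{\X^*}^2\le\frac14.
\end{equation}
Let $u(c)$ be the sequence with entry $-r_k(c)$ at position $2k$ for each $k>K$, and with zeros elsewhere. Put $T(c)=c+u(c)$. If $y=T(c)$, then
\begin{equation}\label{eq:linear}
\Lambda_k(s_kc)=\pi^2k^2+s_k(y_0-y_{2k}),\qquad k>K.
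\end{equation}

The map $u:U\to\ell^2$ is analytic, by uniform convergence on the complex ball. By \eqref{eq:small}, $\|Du(c)\|_{\X\to\ell^2}\le\frac12$. Since $\|\cdot\|\le\|\cdot\|_{\ell^2}$ and $U$ is convex, $T$ is an analytic diffeomorphism of $U$ onto an open subset of $\X$, and $I+Du(c)$ is invertible on $\ell^2$. The bound \eqref{eq:small} also shows that $Du(c)$ is a Hilbert--Schmidt operator on $\ell^2$ and is continuous in $c$ in the Hilbert--Schmidt norm. The Cameron--Martin space of $\mu$ is $\ell^2$, with an equivalent norm. Ramer's theorem (Theorem \ref{thm:ramer}) therefore gives $\mu(T(Y))>0$.

\smallskip
\noindent\textbf{Counting dimensions.}
By Fubini's theorem, we can freeze all coordinates of $y$ other than $y_1,\dots,y_{2K+1}$ so that the resulting slice $Y'\subset\R^{2K+1}$ of $T(Y)$ has positive Lebesgue measure. Let $O\supset Y'$ be the corresponding slice of $T(U)$, which is open. By \eqref{eq:linear}, the observed eigenvalues of index greater than $K$ are constant on $O$. The other observed eigenvalues are among the components of the real analytic map
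$$
f:O\to\R^{2K},\qquad f(y)=\big(\Lambda_k(\sigma T^{-1}y),\Lambda_k(-\sigma T^{-1}y)\big)_{k\le K}.
$$
On each component of $O$, the rank of $Df$ is constant outside a relatively closed null set, because the minors of $Df$ are analytic. By the constant rank theorem, $Y'$ has positive measure in some smooth chart in which $f$ depends on at most $2K$ of the $2K+1$ coordinates. Fubini's theorem in that chart gives a level set of $f$ containing infinitely many points of $Y'$. Their preimages under $T$ are infinitely many points of $Y$ with the same data $\D$. This contradicts \eqref{eq:two}, and Theorem \ref{thm:main} is proved. \qed

\section{Threshold for measurement errors}

In this section we prove Theorem \ref{thm:noisy}. Let $\F$ be generated by $\D$, and put $w_k=1_{k\in S}(1+k^2\delta_k^2)^{-1}$. For $k\in S$, the variable
$$
\widetilde B_k=B_k+\pi^2\sigma^{-2}k\delta_k\zeta_k
$$
is $\F$-measurable.

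\smallskip
\noindent\textbf{The divergent case.}
By \eqref{eq:exp}, the ordinary averages of $\sigma^{-1}(\Lambda_k^+-\pi^2k^2)$ converge to $c_0$. So $c_0$ and all the $a_k^+$ are $\F$-measurable. We claim that for each $h\ge1$, with the weights $w_k$,
\begin{equation}\label{eq:even}
\langle a_{k+h}^+\widetilde B_k\rangle_N\to\frac{c_{2h}}{2h}\quad\text{in probability}.
\end{equation}
Equations \eqref{eq:exp}, \eqref{eq:B} and \eqref{eq:a} give $a_{k+h}^+B_k-c_{2k+2h}G_k\to0$ almost surely. By Lemma \ref{lem:average}, $\langle a_{k+h}^+B_k\rangle_N$ therefore has the limit in \eqref{eq:even}. Conditionally on $W$, the contribution of the errors is a centered Gaussian. Since $w_kk^2\delta_k^2\le1$, its variance is at most
$$
\frac{\pi^4}{\sigma^4}\cdot\frac{\langle(a_{k+h}^+)^2\rangle_N}{\sum_{k\le N}w_k}.
$$
The numerator is tight by \eqref{eq:a}, and the denominator diverges by \eqref{eq:criterion}. This proves \eqref{eq:even}.

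All coefficients of even index are now $\F$-measurable. By \eqref{eq:exp} for $\Lambda_k^+$, the sequence $(G_k)$ is observable along $\N$. Proposition \ref{prop:products}(2) with $h=1$ gives $c_j\sgn c_1$ for all odd $j$. Together with the even coefficients, these form either $c$ or $c^\dagger$.

\smallskip
\noindent\textbf{The convergent case.}
There is $K$ such that $k\delta_k\ge1$ on $S'=\{k\in S:k>K\}$, and then $\sum_{k\in S'}(k\delta_k)^{-2}<\infty$. Let $\D_0=\big((\Lambda_k^+)_{k\in\N},(\Lambda_k^-)_{k\le K}\big)$ and
$$
\zeta_k'=\zeta_k+\frac{\sigma^2B_k}{\pi^2k\delta_k}\quad(k\in S'),\qquad\zeta_k'=\zeta_k\quad(k\notin S').
$$
For $k\in S'$ we have $\Lambda_k^-+\delta_k\zeta_k=2\pi^2k^2-\Lambda_k^++\delta_k\zeta_k'$. Thus every Borel function of $\D$ has the form $\Phi(\D_0,\zeta')$.

By Theorem \ref{thm:main}(1) and Fubini's theorem, $\PP(\Phi(\D_0,\zeta)\in\{W,W^\dagger\})=0$. The shift $\zeta'-\zeta$ is a function of $W$. It is almost surely square summable, because $\sup_k\E[G_k^2]<\infty$ and $B_k-G_k\to0$. By the Cameron--Martin theorem, the laws of $(W,\zeta')$ and $(W,\zeta)$ are equivalent. Hence $\PP(\Phi(\D_0,\zeta')\in\{W,W^\dagger\})=0$ as well. \qed

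\section{Maximal rigidity and the discrete operator}

\subsection{Rigidity of the superposition}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $\F$ be generated by the restriction of $\Pi$ to $(E,\infty)$. By \eqref{eq:exp}, almost surely, for all large $k$ the interval $[\pi^2k^2-k,\pi^2k^2+k]$ lies in $(E,\infty)$ and contains exactly the two points $\Lambda_k^+,\Lambda_k^-$ of $\Pi$. Both $B_k$ and $A_k^2$ are symmetric in these two points. So they agree, for all large $k$, with $\F$-measurable variables.

Put $c_j'=c_j\sgn c_1$ for odd $j$, and $c_j'=c_j\sgn c_2$ for even $j\ge0$. By Proposition \ref{prop:products} with $S=\N$ and $h=1$, each $c_j'$ with $j\ge1$ is $\F$-measurable. So is $c_0'$, since \eqref{eq:A} and the strong law of large numbers give
$$
\frac1N\sum_{k\le N}c_{2k}'A_k^2\longrightarrow-c_0'\quad\text{almost surely}.
$$
The sequence $c'$ is one of $\pm c,\pm c^\dagger$, and all four produce the same $\Pi$. This proves the first assertion.

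If the two restrictions are given separately, then $A_k$ itself is available for large $k$, and its averages give $c_0$. As $c_0\ne0$ almost surely, we can form $(c_0/c_0')c'$, which is $c$ or $c^\dagger$.
\end{proof}

\subsection{Joint convergence of the two edges}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
The argument is variational, as in \cite{RRV,Han}. By the theorems of Donsker and Skorokhod, we may assume that $W_n\to W$ uniformly, almost surely. Let $J=\operatorname{diag}((-1)^\ell)$. The numbers $\Lambda_{n,k}^\pm$ are the eigenvalues, in increasing order, of
$$
\overline H_n^-=n^2(2-H_n),\qquad\overline H_n^+=n^2J(2+H_n)J.
$$
Put $N=n+1$, and identify $\psi\in\R^n$ with the piecewise linear $f\in H_0^1$ satisfying $f(\ell/N)=\psi_\ell$. Direct computation gives
\begin{align*}
\frac1N\sum_\ell\psi_\ell(\overline H_n^\pm\psi)_\ell&=\frac{n^2}{N^2}\int_0^1f'^2\mp\frac{2\sigma n}N\int_0^1W_nff',\\
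\frac1N\sum_\ell\psi_\ell^2&=\int_0^1f^2+\frac1{6N^2}\int_0^1f'^2.
\end{align*}
Up to errors $o(1)\|f'\|_2^2$, uniformly in $f$, these are the form \eqref{eq:form} with $V=\pm\sigma W$ and the squared norm $\|f\|_2^2$.

Approximating the first $k$ eigenfunctions in $H_0^1$ by piecewise linear functions, we get $\limsup_n\Lambda_{n,k}^\pm\le\Lambda_k^\pm$ from the min--max principle. The form \eqref{eq:form} is at least $\frac12\|f'\|_2^2-C\|f\|_2^2$. Hence, for large $n$, we have $\|f'\|_2\le C\|f\|_2$ on the span of the first $k$ discrete eigenvectors. On this span the two Rayleigh quotients differ by $o(1)$, and min--max gives $\Lambda_k^\pm\le\liminf_n\Lambda_{n,k}^\pm$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matrix}]
By Theorem \ref{thm:main} with $S_\pm=\N$, there is a Borel function $W^*$ of the two spectra with $W^*\in\{W,W^\dagger\}$ almost surely. It is an integrable $C([0,1])$-valued variable. Continuous functions of finitely many coordinates are dense in the corresponding $L^1$ space. So there are $K$ and a continuous $\Phi$ with
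$$
\E\big\|\Phi\big((\Lambda_k^+,\Lambda_k^-)_{k\le K}\big)-W^*\big\|_\infty\le\eta^2.
$$
The claim follows from Markov's inequality, Proposition \ref{prop:joint} and the portmanteau theorem.
\end{proof}

\appendix

\section{Measurability and Gaussian null sets}

We collect here three standard facts used above.

\begin{lemma}\label{lem:factor}
Let $f$ and $g$ be Borel maps from $\X$ to Polish spaces such that $f(x)=f(y)$ implies $g(x)=g(y)$. Then $g(c)$ is almost surely a Borel function of $f(c)$.
\end{lemma}

\begin{proof}
Almost surely, the regular conditional law of $c$ given $f(c)$ is carried by a level set of $f$, on which $g$ is constant. So the conditional law of $g(c)$ is a point mass.
\end{proof}

\begin{lemma}\label{lem:zero}
If $F:\X\to\R$ is real analytic and not identically zero, then $\mu(F=0)=0$.
\end{lemma}

\begin{proof}
Finitely supported sequences are dense in $\X$. If all coordinate derivatives $\partial^\alpha F$ vanished at one point, the Taylor series there would vanish, and so would $F$. The zero set is therefore covered by the countably many sets $\{\partial^\alpha F=0,\ \partial_j\partial^\alpha F\ne0\}$. Such a set meets each line in the $j$-th coordinate direction in a countable set, so it is null by Fubini's theorem.
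\end{proof}

\begin{theorem}[Ramer \cite{Ramer}]\label{thm:ramer}
Let $\mu$ be a nondegenerate centered Gaussian measure on a separable Banach space, with Cameron--Martin space $\mathcal H$. Let $T=I+u$ be a homeomorphism of an open set $U$ onto an open set, where $u:U\to\mathcal H$ is continuous. Suppose that the derivative $Du(x)$ along $\mathcal H$ exists at each $x\in U$, is Hilbert--Schmidt, and is continuous in $x$ in the Hilbert--Schmidt norm. Suppose also that $I+Du(x)$ is invertible on $\mathcal H$ for each $x\in U$. Then the measures $Y\mapsto\mu(T(Y))$ and $\mu$ are equivalent on $U$.
\end{theorem}

\end{document}
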